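# On the price of rare ties in compression learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every multisample has, almost surely, exactly one consistent subset of size $d$, then the probability that the learning error exceeds $\epsilon$ equals a binomial sum. We study what remains of this law when a consistent subset almost surely exists but, at each sample size, is unique only with probability $1-\eta$. Let $d\ge 8$, $e^{-d}\le\eta\le 1/d$, $\epsilon\le c/\sqrt d$, and take $m\ge d/\epsilon$ samples. We show that in the worst case the binomial sum must be corrected by $\Theta(\sqrt{d/\ln(1/\eta)})$ times its next term, up to an additive error of order $\eta(1+d\ln(m\epsilon/d))$. For large $d$ and $m=\lceil d/\epsilon\rceil$, the worst deviation from the exact law is therefore of order $1/\sqrt{\ln(1/\eta)}$. For $\eta<e^{-d}$ and sufficiently small $\epsilon$, it gains a factor $\eta^{\Theta(1/d)}$. The upper bound requires neither convexity nor stability. The lower bound comes from a cascade whose last stage is fed back to an earlier one: the feedback forces the error onto a lattice, while coalescence of random walks keeps ties rare.

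## 1. Introduction

A decision computed from data is useful only if it remains valid for data that have not been seen. For convex problems, the scenario approach provides such guarantees in terms of a binomial sum [3]. Compression learning [2] dispenses with convexity. It asks only that some $d$ of the $m$ samples generate a hypothesis that agrees with all of them. Its confidence bound, $\binom md(1-\epsilon)^{m-d}$, leads to a sample size that is larger by a factor of order $\ln(1/\epsilon)$.

Margellos, Prandini and Lygeros [1] identified a condition that closes this gap. If the subset of $d$ samples is unique, with probability one and for every sample size, then by Theorem 3 of [1] the error exceeds $\epsilon$ with probability exactly

$$q(m,\epsilon)=\sum_{i=0}^{d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}. \tag{1}$$

We denote the next term of this sum by

$$b(m,\epsilon)=\binom md\epsilon^d(1-\epsilon)^{m-d}.$$

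Later work has replaced uniqueness by other properties that must hold on almost every multisample. Stability, also called preference, removes the logarithm [4, 5], and the bound of [5] is tight [6]. For projective schemes, the moments of the error are determined by the distribution of the compression size at all sample sizes [7]. The closest result to ours is due to Calafiore [8]. For rules with the structure of an LP-type problem, in which $d$ samples always suffice, giving up uniqueness costs at most one additional term $b(m,\epsilon)$.

In this paper we impose no such structure, and ask how far the requirement "with probability one" in [1] can be relaxed. We allow a *tie*, that is, more than one consistent subset, with probability at most $\eta$ at each sample size. One might expect this to change (1) by about $\eta$. We show that the change can be much larger, and we determine its order. For $d\ge8$, $\eta\le1/d$ and $m\ge d/\epsilon$, the results are as follows.

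1. If $\epsilon\le1/40$, then (1) is correct up to $C\eta^{1/(40d)}\sqrt{d/\ln(1/\eta)}\;b(m,\epsilon)$, plus a term of order $\eta(1+d\ln(m\epsilon/d))$ (Theorem 1).
2. If $\epsilon\le c\,\eta^{72/d}/\sqrt d$, there is a compression function that exceeds (1) by at least $c\,\eta^{72/d}\sqrt{d/\ln(1/\eta)}\;b(m,\epsilon)-2\eta$ (Theorem 2).

For $\eta\ge e^{-d}$, the two coefficients of $b(m,\epsilon)$ agree up to an absolute constant. To our knowledge, neither an upper nor a lower bound of this kind was known.

Section 2 introduces the relaxed assumption and gives the upper bound. Section 3 constructs the example. Section 4 interprets both results for scenario based optimization, Section 5 compares them with earlier work, and Section 6 concludes. The proofs of Sections 2 and 3 are in Appendices A and B.

## 2. Learning results

### 2.1 Compression sets and ties

We adopt the set-up of [1]. Samples $\delta_1,\delta_2,\ldots$ are drawn independently from a probability measure $\mathbb P$ on $\Delta$, and are labeled by a target concept $T\subseteq\Delta$. A hypothesis $H\subseteq\Delta$ is *consistent* with a collection of samples if it labels them as $T$ does. Its *error* is $\mathbb P(H\triangle T)$.

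A *compression function* $G_d$ maps $d$ labeled samples, irrespective of their order, to a hypothesis. We write $H_I$ for the hypothesis generated by the samples with indices in $I$.

All sets and maps are assumed measurable, and $\Pr$ denotes probability over the multisample. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Definition 1.** [*Compression set*] A set $I\subseteq\{1,\ldots,m\}$ of cardinality $d$ is a compression set of the $m$-multisample if $H_I$ is consistent with all $m$ samples. The number of compression sets is denoted by $N_m$. A tie is the event $N_m\ge2$.

**Assumption 1.** Each $H_I$ is consistent with the samples that generate it. For every $m\ge d$, we have $N_m\ge1$ almost surely.

**Assumption 2.** For a given $\eta$, we have $\Pr\{N_m\ge2\}\le\eta$ for every $m\ge d$.

Assumption 1 is the basic assumption of [1]. Together with Assumption 2 for $\eta=0$, it is the uniqueness assumption of that paper. For $\eta>0$ we put $L=\ln(1/\eta)$.

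An *algorithm* selects a compression set by an arbitrary rule and returns its hypothesis. We denote the resulting error by $V_m$.

Our reference example is the *order statistics function*. Here $T=\Delta=[0,1]$, $\mathbb P$ is uniform, and a set $B$ of $d$ points generates the hypothesis $B\cup(\max B,1]$. It has no ties, and its error is the $d$-th smallest sample. The law $\pi_m^0$ of this error has the beta density

$$f_m(v)=d\,v^{d-1}w_m(v),\qquad w_m(v)=\binom md(1-v)^{m-d}.$$

Thus $\pi_m^0((\epsilon,1))=q(m,\epsilon)$ and $f_m(\epsilon)=(d/\epsilon)\,b(m,\epsilon)$. By Stirling's formula,

$$c/\sqrt d\le b(\lceil d/\epsilon\rceil,\epsilon)\le C/\sqrt d\qquad\text{for }\epsilon\le 1/40. \tag{2}$$

### 2.2 Relaxing the uniqueness assumption

Let $\pi_m$ be the law of the error when the compression set is selected uniformly at random. For $m>d$ it is concentrated on $[0,1)$. Under Assumption 2, the law of $V_m$ for any other algorithm differs from $\pi_m$ by at most $\eta$ on every set.

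The measure $\pi_m^0/w_m$ does not depend on $m$. The next proposition shows that this remains nearly true when ties are rare.

**Proposition 1.** *Consider Assumptions 1 and 2. Let $2d\le a\le a'$ be integers, and let $0\le\phi\le\min\{w_a,w_{a'}\}$ on $[0,1)$. Then*

$$\left|\int\frac{\phi}{w_a}\,d\pi_a-\int\frac{\phi}{w_{a'}}\,d\pi_{a'}\right|\le4\eta\left(1+3d\ln\frac{a'}a\right).$$

This allows us to concentrate on the sample size for which $\epsilon$ is a typical value of the error.

**Proposition 2.** *Consider Assumptions 1 and 2 with $d\ge8$ and $0<\eta\le1/d$. Let $0<\epsilon\le1/40$ and $n=\lceil d/\epsilon\rceil$. For every interval $E\subseteq(\epsilon,1)$,*

$$|\pi_n(E)-\pi_n^0(E)|\le C\,\eta^{1/(40d)}/\sqrt L.$$

Combining the two propositions gives the following theorem.

**Theorem 1.** *Consider Assumptions 1 and 2 with $d\ge8$ and $0<\eta\le1/d$. For every algorithm, every $0<\epsilon\le1/40$ and every $m\ge d/\epsilon$,*

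$$\big|\Pr\{V_m>\epsilon\}-q(m,\epsilon)\big|\le C\,\eta^{1/(40d)}\sqrt{\frac dL}\;b(m,\epsilon)+\eta\left(5+12d\ln\frac{m\epsilon}d\right). \tag{3}$$

Letting $\eta\to0$ recovers (1) in this range of parameters. Theorem 1 places no limit on the number of compression sets in a tie, so $\mathbb E N_m$ need not be close to one. This is why the moment identity used in [1, 3] cannot simply be perturbed.

## 3. Cascades closed in a loop

### 3.1 The compression function

Suppose that we scan $[0,1]$ until $d$ samples have been found, and that each sample found determines the order in which the rest is scanned. Each step is then a scalar scenario program that depends on the preceding solutions. This is a cascade in the spirit of [1, Section 4], and also an instance of Tukey's statistically equivalent blocks [10]. The scanned length has law $\pi_m^0$.

We arrange the scan so that its length, modulo a number $\ell$, is determined by its initial and final positions. We then make the initial position depend on the final one, so that the two cancel. This forces the length onto a lattice. The scan is now a fixed point, which may fail to exist or to be unique, and the remaining parts of the construction deal with these failures.

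Fix $d\ge8$ and $0<\eta\le1/d$, and set

$$k=\lfloor d/4\rfloor,\quad r=2k,\quad d_0=d-r,\quad \theta=\frac{\eta^{24/d}}{100},\quad M=\max\left\{1,\left\lfloor10^{-3}\sqrt{d/L}\right\rfloor\right\}.$$

Fix also $0<\epsilon\le\theta^3/(4M)$, and set

$$\gamma=\theta^3M,\qquad \ell=\gamma\epsilon/d,\qquad \Lambda=\epsilon^++\ell\,\mathbb Z.$$

The offset $\epsilon^+\in(\epsilon,\epsilon+\ell)$ is arbitrary for now. It is chosen in the proof of Theorem 2.

Let $T=\Delta=[0,1]$ and let $\mathbb P$ be uniform. Samples are almost surely distinct, so we treat multisamples as sets.

For a set of at least $d$ points, let $y$ be its $d_0$-th smallest point. The set is *active* if $\theta\epsilon\le y\le\epsilon/\theta$. Its *cells* are the intervals $(y+i\ell,y+(i+1)\ell]\cap\Delta$ for $i\ge0$. A cell is *complete* if it has length $\ell$.

The *phase* of a point $\delta>y$ is $(\delta-y)/\ell$ modulo $1$. For a cell $D$ and phases $x,x'$, let $D(x,x')$ consist of the points of $D$ whose phases lie on the open arc running forward from $x$ to $x'$.

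**Definition 2.** [*Loop function*] Let $B$ be a set of $d$ points, and let $B'$ consist of its $r$ largest points. The hypothesis generated by $B$ is $H_B=B\cup(\Delta\setminus R_B)$, where $R_B$ is given by the first applicable case below.

1. *Plain.* If $B$ is not active, then $R_B=[0,\max B]$.

2. *Loop.* Suppose that $B'$ has one point in each of $r$ cells $D_1<\cdots<D_r$, with phases $x_1,\ldots,x_r$. Put
$$x_0=x_r+(y-\epsilon^+)/\ell \pmod 1. \tag{4}$$
Then $R_B$ is the union of $[0,y]$, the cells to the left of $D_r$ that miss $B'$, and the sets $D_j(x_{j-1},x_j)$ for $j=1,\ldots,r$.

3. *Pair.* Suppose that $B'$ has two points in each of $k$ cells $D_1<\cdots<D_k$. Suppose also that the two phases in $D_j$ can be named $x_j,x_j'$ so that, for $j\ge2$, the first of them met going forward from $x_{j-1}$ is $x_j$, and the first met going forward from $x'_{j-1}$ is $x'_j$. Then $R_B$ is the union of $[0,y]$, the cells to the left of $D_k$ that miss $B'$, and the sets $D_j(x_{j-1},x_j)$ and $D_j(x'_{j-1},x'_j)$ for $j=2,\ldots,k$.

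4. *Cover.* Otherwise, $R_B$ is the complement of the union of the cells that meet $B'$.

The naming in a pair is unique up to exchanging the two sequences, so $R_B$ is well defined. The error of $H_B$ is the length of $R_B$.

Loops produce the lattice. Pairs and covers guarantee that a compression set exists. The plain case switches the construction off at sample sizes for which the cell length is unsuitable.

### 3.2 Existence and uniqueness of compression sets

Consider an active multisample with at least $r$ occupied cells, and let $D_1<\cdots<D_r$ be the first $r$ of them. A *walk* is a sequence $x_1,\ldots,x_r$ in which $x_1$ is the phase of a sample in $D_1$, and $x_j$ is the first phase of a sample in $D_j$ met going forward from $x_{j-1}$. Two walks that meet stay together.

We call a multisample *regular* if it is active, its first $r$ occupied cells exist and are complete, and all its walks have the same $x_k$.

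**Proposition 3.** *The loop function satisfies Assumption 1. Almost surely, a multisample that is not active has exactly one compression set, and a regular multisample has exactly one compression set, which is a loop.*

**Proposition 4.** *For every $m\ge d$, the $m$-multisample is active but not regular with probability at most $\eta^4$.*

Proposition 4 is the source of the square root. With about $M$ samples per cell, the distance between two walks changes by about $1/M$ at each step. The probability that they stay apart for $k$ steps therefore decays exponentially in $k/M^2$, which permits $M$ to be of order $\sqrt{d/L}$.

### 3.3 The distribution of the error

**Proposition 5.** *A loop whose cells are complete has error in $\Lambda$. For $m\ge d$ and $v\in\Lambda\cap[\epsilon,\epsilon/\theta]$, the expected number of compression sets that are loops with error $v$ is at least $(1-\eta^4)\,\ell f_m(v)$.*

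The integral of $f_m$ is thus replaced by a Riemann sum. Placing a lattice point just above $\epsilon$ increases the tail by about half of one term of this sum, which gives the following theorem.

**Theorem 2.** *Let $d\ge8$, $0<\eta\le1/d$ and $0<\epsilon\le c\,\eta^{72/d}/\sqrt d$. For a suitable $\epsilon^+$, the loop function satisfies Assumptions 1 and 2, and every algorithm based on it has the following properties.*

*(i) For every $m\ge d/\epsilon$,*

$$\Pr\{V_m>\epsilon\}\ge q(m,\epsilon)+c\,\eta^{72/d}\sqrt{\frac dL}\;b(m,\epsilon)-2\eta. \tag{5}$$

*(ii) For $m=\lceil d/\epsilon\rceil$, we have $\Pr\{V_m\in\Lambda\}\ge1-\eta$.*

By (ii), the law of the error can be at total variation distance at least $1-\eta$ from the beta law. The exact law is therefore not stable in total variation, even for fixed $d$.

To compare (3) and (5), let $W(d,\eta)$ be the supremum of $|\Pr\{V_m>\epsilon\}-q(m,\epsilon)|$ at $m=\lceil d/\epsilon\rceil$. The supremum is over all problems satisfying Assumptions 1 and 2, all algorithms, and all $\epsilon\le1/40$.

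**Corollary 1.** *There is an absolute constant $d_*$ such that, for $d\ge d_*$ and $0<\eta\le1/d$,*

$$\frac{c\,\eta^{72/d}}{\sqrt{\ln(1/\eta)}}\le W(d,\eta)\le\frac{C\,\eta^{1/(40d)}}{\sqrt{\ln(1/\eta)}}.$$

*In particular, $W(d,\eta)=\Theta\big(1/\sqrt{\ln(1/\eta)}\big)$, uniformly over $d\ge d_*$ and $e^{-d}\le\eta\le1/d$.*

## 4. Connection to optimization

Following [1, Section 3.1], let $g(x,\delta)\le0$ be an uncertain constraint. Let $x_d$ be a symmetric map from $d$ scenarios to a decision that satisfies them. Take $T=\Delta$ and

$$H_I=\{\delta\in\Delta:\ g(x_d(\{\delta_i\}_{i\in I}),\delta)\le0\}.$$

The error is then the probability of constraint violation. Assumption 1 asks that some $d$ scenarios give a decision that is feasible for all the scenarios. Assumption 2 asks that it be rare for two different subsets to do so.

Under these conditions, Theorem 1 applies whether or not $g$ is convex or $x_d$ is a minimizer. For example, take $m=\lceil2d/\epsilon\rceil$. Chernoff's inequality gives $q(m,\epsilon)+b(m,\epsilon)\le e^{-d/4}$, so under the hypotheses of Theorem 1,

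$$\Pr\{V_m>\epsilon\}\le C\sqrt d\,e^{-d/4}+10d\eta .$$

At this sample size, the bound $\binom md(1-\epsilon)^{m-d}$ available under Assumption 1 exceeds one.

The loop function also has this form, with the sorted points of $B$ as the decision and $g=1-\mathbf 1_{H_B}$. It is not presented as a convex program, and Theorem 2 does not conflict with the convex theory.

## 5. Discussion

The coefficient of $b(m,\epsilon)$ gives a common scale on which to compare assumptions. Take $m\ge d/\epsilon$ and $\epsilon\le1/40$.

- Under exact uniqueness, the coefficient is zero [1].
- For LP-type rules of dimension $d\ge2$, its worst value lies between $1/2$ and $1$ [8, eq. (3)].
- For the non-convex decision rules of [9], the guarantee at a constant risk level is $\min_{d\le j\le m}b(m,\epsilon)/b(j,\epsilon)$; see [8, eq. (17)]. This is of order $\sqrt d\,b(m,\epsilon)$.

Theorems 1 and 2 place approximate uniqueness at $\sqrt{d/\ln(1/\eta)}$ on this scale, for $e^{-d}\le\eta\le1/d$ and up to their additive terms. In particular, take $d$ large and $m=\lceil d/\epsilon\rceil$. The bound $q+b$ of [8] then holds without any LP-type structure if $\eta\le e^{-Cd}$, and it can fail if $e^{-cd}\le\eta\le1/d$.

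Several of our tools are known.

- For $\eta=0$, Proposition 1 is the usual exchangeability argument of the scenario approach; compare [3], [7, Theorem 4.1] and [8, eq. (8)].
- The counting identity (9) in Appendix A is of the type used by Clarkson [12] and by Gärtner and Welzl [13].
- Logarithmic losses in inverting a Laplace transform are familiar from Tauberian theory [15]. The work in Theorem 2 lies in realizing such a loss by a compression function, with existence and rare ties at every sample size.
- Using coalescence to remove the dependence on an initial state is the idea behind coupling from the past [11].

Families of subcubes that cover most points exactly once were studied, with a different aim, in [16].

## 6. Concluding remarks

We have quantified the effect of rare ties on the exact error distribution of [1]. For $e^{-d}\le\eta\le1/d$, the upper and lower bounds on the coefficient of $b(m,\epsilon)$ agree up to absolute constants, which we have not optimized. For smaller $\eta$ both contain a factor $\eta^{\Theta(1/d)}$, but with different constants in the exponent. The exact exponent, and the range $\eta>1/d$, remain open.

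## Appendix A: Proofs of Section 2

**Proof of Proposition 1.** Let $d<i<j$ and $0\le\psi\le1$. Let $I$ and $I'$ be uniformly selected compression sets of the first $i$ and the first $j$ samples, with errors $v$ and $v'$. Define

$$U=\psi(v)\,\mathbf 1\{H_I\text{ is consistent with all }j\text{ samples}\},\qquad U'=\psi(v')\,\mathbf 1\{I'\subseteq\{1,\ldots,i\}\}.$$

By independence, $\mathbb EU=\int\psi(v)(1-v)^{j-i}\,d\pi_i$. By exchangeability, $\mathbb EU'=\binom id\binom jd^{-1}\int\psi\,d\pi_j$.

If $N_i=1$ and $I'\subseteq\{1,\ldots,i\}$, then $I'=I$. Hence $U'\le U$ when $N_i=1$. Similarly, $U\le U'$ when $N_j=1$. Therefore $|\mathbb EU-\mathbb EU'|\le\eta$, that is,

$$\left|\int\psi\,d\pi_j-\int\psi\,\frac{w_j}{w_i}\,d\pi_i\right|\le\eta\binom jd\Big/\binom id. \tag{6}$$

For $i\ge2d$ we have $\binom{i+1}d\le2\binom id$. We can thus go from $a$ to $a'$ in steps that each multiply the binomial coefficient by at most $4$ and, except for the last step, by at least $2$. Moreover,

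$$\binom{a'}d\Big/\binom ad\le\left(\frac{a'-d}{a-d}\right)^d\le\left(\frac{a'}a\right)^{2d}, \tag{7}$$

so there are at most $1+3d\ln(a'/a)$ steps.

The sequence $j\mapsto w_j(v)$ is log-concave, so $\phi\le w_j$ for $a\le j\le a'$. Apply (6) with $\psi=\phi/w_j$ to each step from $i$ to $j$, and add the resulting inequalities. ∎

We need two standard facts about measures. First, let $\rho\ge0$ be nonincreasing on $[\epsilon,1)$, let $E\subseteq(\epsilon,1)$ be an interval, and let $\nu$ be a finite signed measure. Integrating over the level sets of $\rho$ gives

$$\left|\int_E\rho\,d\nu\right|\le\rho(\epsilon)\sup_{E'}|\nu(E')|, \tag{8}$$

where $E'$ ranges over the subintervals of $(\epsilon,1)$. The second fact is a smoothing inequality.

**Lemma 1.** *Let $\mu,\mu^0$ be finite nonnegative measures on $\mathbb R$, where $\mu^0$ has a density bounded by $\bar f$. Suppose that $|\int e^{-i\omega x}\,d(\mu-\mu^0)|\le\tau$ for $|\omega|\le\Omega$. Then, for every bounded interval $E$,*

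$$|\mu(E)-\mu^0(E)|\le2\pi\bar f/\Omega+\tau\,(2+\Omega|E|/\pi).$$

*Proof.* Selberg's construction [14] provides continuous integrable functions $S_-\le\mathbf 1_E\le S_+$ whose Fourier transforms vanish outside $[-\Omega,\Omega]$, and which satisfy $\int|S_\pm-\mathbf 1_E|=2\pi/\Omega$. By Fourier inversion,

$$\left|\int S_\pm\,d(\mu-\mu^0)\right|\le\frac{\Omega\tau}\pi\left(|E|+\frac{2\pi}\Omega\right).$$

Also, $|\int S_\pm\,d\mu^0-\mu^0(E)|\le2\pi\bar f/\Omega$. Since $\int S_-\,d\mu\le\mu(E)\le\int S_+\,d\mu$, the claim follows. ∎

**Proof of Proposition 2.** Let $C_1$ be a sufficiently large absolute constant, determined in Case 2.

***Case 1: $L\le C_1d$.*** Put $p=\lfloor\min\{L,d\}/18\rfloor$. If $p=0$, then $L$ is bounded by an absolute constant and the claim is trivial. Otherwise it suffices to prove the bound $C/\sqrt p$. Define

$$h=\left\lfloor\frac n{150\sqrt{dp}}\right\rfloor,\qquad R=ph,\qquad A=\frac1{10h}.$$

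Since $n\ge40d$ and $p\le d/18$, we have $h\ge1$ and $101R\le n/4$. Note that $RA=p/10$.

*Step 1: change of variable.* Let $X=-\ln(1-v)-\sum_{i=0}^{d-1}(n-i)^{-1}$. For integers $|s|\le101R$,

$$\frac{w_{n+s}}{w_n}=e^{-sX-u(s)},\qquad u(s)=\sum_{i=0}^{d-1}\left[\frac s{n-i}-\ln\left(1+\frac s{n-i}\right)\right].$$

On this range $0\le u''\le4d/n^2$, so $0\le u(s)\le2ds^2/n^2\le p$.

We apply Proposition 1 only to sizes that are at least $3n/4$ and differ by at most $102R$. For these, $\ln(a'/a)\le136R/n\le\sqrt{p/d}$. Since $\eta\le1/d$ and $\eta\le e^{-18p}$, its right-hand side is at most

$$16\eta\sqrt{dp}\le16\sqrt{\eta p}\le\zeta:=16\sqrt p\,e^{-9p}.$$

*Step 2: truncation.* Let $|s|\le R$ be an integer. On $\{X>A\}$,

$$w_{n+s}/w_{n-101R}\le e^{-100RA+p}=e^{-9p}.$$

Proposition 1 with $\phi=w_{n+s}\mathbf 1\{X>A\}$ gives $\pi_{n+s}\{X>A\}\le e^{-9p}+\zeta$. Using the size $n+101R$ for the other tail, we obtain

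$$\pi_{n+s}\{|X|>A\}\le2e^{-9p}+2\zeta.$$

On $\{|X|\le A\}$ we have $w_{n+s}\le e^{p/10}w_n$. Proposition 1 with $\phi=e^{-p/10}w_{n+s}\mathbf 1\{|X|\le A\}$ therefore gives

$$\left|e^{-u(s)}\int_{|X|\le A}e^{-sX}\,d\pi_n-1\right|\le e^{p/10}\zeta+2e^{-9p}+2\zeta.$$

The same estimates hold for $\pi^0$. Hence the entire function

$$F(z)=\int_{|X|\le A}e^{-zX}\,d(\pi_n-\pi_n^0)$$

satisfies $|F(jh)|\le Ce^{-7p}$ for $j=-p,\ldots,p$. It also satisfies $|F(z)|\le2e^{A|z|}$ for all $z$.

*Step 3: interpolation.* Interpolate $F$ at these $2p+1$ nodes. For $|z|\le R$, the absolute values of the Lagrange basis polynomials sum to at most

$$\sum_{j=-p}^p\frac{(2p)^{2p}}{(p-j)!\,(p+j)!}=\frac{(4p)^{2p}}{(2p)!}\le(2e)^{2p}\le e^{4p}.$$

Hermite's contour formula on the circle of radius $9R$ bounds the interpolation remainder by $\frac98\cdot4^{-2p-1}\cdot2e^{9p/10}\le e^{-p}$. Thus $|F(z)|\le Ce^{-p}$ for $|z|\le R$.

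*Step 4: inversion.* By Stirling's formula, the density of $X$ under $\pi_n^0$ satisfies

$$(1-v)f_n(v)=(n-d+1)\binom n{d-1}v^{d-1}(1-v)^{n-d+1}\le Cn/\sqrt d.$$

Apply Lemma 1 to the two laws of $X$ restricted to $[-A,A]$, with $\Omega=R\ge n\sqrt{p/d}/300$. Adding the tails from Step 2 gives

$$|\pi_n(E)-\pi_n^0(E)|\le C/\sqrt p+Cp\,e^{-p}\le C/\sqrt p.$$

***Case 2: $L>C_1d$.*** Define

$$a=\left\lceil\frac d{2\epsilon}\right\rceil,\quad s=\frac{d-1}\epsilon-\frac{a-d}{1-\epsilon},\quad K=e^{L/(10d)},\quad J=\lceil9K(L+d)\rceil.$$

Then $20d\le a\le n\le2a$. Since $a-d\le d(1-\epsilon)/(2\epsilon)$, we also have $d/(4\epsilon)\le s\le d/\epsilon\le2a$.

Select a compression set of the first $a$ samples uniformly at random. Then draw an independent Poisson number of further samples, with mean $Ks$. Let $n'$ be the total number of samples, and let $Z$ be the number that the selected hypothesis mislabels. Given the error $v$, the variable $Z$ is Poisson with mean $Ksv$. We write $\Pr^0$ for the same experiment with the order statistics function.

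*Step 1: the reference tail.* Under $\pi_a^0$, the variable $-\ln(1-v)$ is a sum of $d$ independent exponential variables with rates at least $a/2$. It dominates $v$, so $\int e^{av/4}\,d\pi_a^0\le2^d$. Since $s/8\le a/4$, Markov's inequality applied to $(1+1/(8K))^Z$ gives

$$\Pr{}^0\{Z>J\}\le2^de^{-J/(9K)}\le\eta.$$

*Step 2: no ties after deletions.* Let $\mathcal T$ be the event that deleting at most $2J$ of the $n'$ samples can produce a multisample with a tie.

Keep each sample independently with probability $\alpha=d/(J+d)$. On $\mathcal T$, the probability of keeping both tied sets and none of the deleted samples is at least $\alpha^{2d}(1-\alpha)^{2J}\ge(\alpha/e)^{2d}$. When this happens, the kept multisample has a tie. By Assumption 2,

$$\Pr\{\mathcal T\mid n'\}\le\eta\,(e/\alpha)^{2d}\le\sqrt\eta.$$

The last inequality holds for large $C_1$, because $e/\alpha\le e\,[9K(L/d+1)+2]\le e^{L/(4d)}$.

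*Step 3: counting.* Let $t_j$ be the number of $d$-subsets of the $n'$ samples whose hypothesis mislabels exactly $j$ of them. Outside $\mathcal T$, almost surely, deleting any $i\le\min\{J,n'-d\}$ samples leaves exactly one compression set. Double counting gives

$$\sum_{j=0}^i t_j\binom{n'-d-j}{i-j}=\binom{n'}i. \tag{9}$$

This system is triangular with unit diagonal, and $t_j=0$ for $j>n'-d$. Outside $\mathcal T$, the numbers $t_0,\ldots,t_J$ therefore have the same values as for the order statistics function.

Let $Y_j$ count the compression sets of the first $a$ samples whose hypotheses mislabel exactly $j$ of the $n'$ samples. Given the unordered multisample, its mean is $t_j\binom{n'-d-j}{a-d}/\binom{n'}a$. For $j\le J$ and outside $\mathcal T$, this equals $\Pr^0\{Z=j\mid n'\}$.

Outside $\mathcal T$ we also have $\sum_{j\le J}Y_j\le1$. Indeed, two such sets would be tied after deleting the at most $2J$ samples that they mislabel. Hence, for $Q\subseteq\{0,\ldots,J\}$,

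$$\Pr\{Z\in Q\}\ge\mathbb E\Big[\mathbf 1_{\mathcal T^c}\sum_{j\in Q}Y_j\Big]-\Pr\{N_a\ge2\}\ge\Pr{}^0\{Z\in Q\}-\sqrt\eta-\eta.$$

Together with Step 1, this shows that the two laws of $Z$ are within $3\sqrt\eta$ in total variation.

*Step 4: inversion.* For $|\omega|\le s\sqrt K$, the number $z=1-(s+i\omega)/(Ks)$ lies in the closed unit disc. Comparing $\mathbb Ez^Z$ in the two experiments gives

$$\left|\int e^{-(s+i\omega)v}\,d(\pi_a-\pi_a^0)\right|\le6\sqrt\eta.$$

Put $\mu=e^{-sv}\pi_a$ and $\mu^0=e^{-sv}\pi_a^0$. The density of $\mu^0$ is log-concave and, by the choice of $s$, is largest at $\epsilon$. Both measures give mass at most $\eta$ to $\{v>L/s\}$. By Lemma 1, every interval $E'$ satisfies

$$|\mu(E')-\mu^0(E')|\le\frac{2\pi e^{-s\epsilon}f_a(\epsilon)}{s\sqrt K}+CL\sqrt{K\eta}.$$

Let $\rho(v)=e^{sv}w_n(v)/w_a(v)$. On $[\epsilon,1)$ its logarithmic derivative is at most $(d-1)/\epsilon-(n-d)/(1-\epsilon)\le0$. By (7), $\rho(\epsilon)\le(4e)^d$. Using (6) and (8), we obtain

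$$|\pi_n(E)-\pi_n^0(E)|\le4^d\eta+\frac{2\pi f_n(\epsilon)}{s\sqrt K}+C(4e)^dL\sqrt{K\eta}.$$

By (2), the middle term is at most $C\eta^{1/(20d)}/\sqrt d$. For large $C_1$, the other two terms sum to at most $C\eta^{1/4}$. Both bounds are at most $C\eta^{1/(40d)}/\sqrt L$. ∎

**Proof of Theorem 1.** Let $n=\lceil d/\epsilon\rceil\le m$. For $j\ge n$ and $v>\epsilon$,

$$\frac{w_{j+1}(v)}{w_j(v)}=\frac{(1-v)(j+1)}{j+1-d}\le1.$$

We can therefore apply Proposition 1 with $\phi=w_m\mathbf 1_{(\epsilon,1)}$, which gives

$$\left|\pi_m((\epsilon,1))-\int_{(\epsilon,1)}\frac{w_m}{w_n}\,d\pi_n\right|\le4\eta\left(1+3d\ln\frac{m\epsilon}d\right).$$

The corresponding integral against $\pi_n^0$ equals $q(m,\epsilon)$.

The function $w_m/w_n$ is nonincreasing. By (2), its value at $\epsilon$ is $b(m,\epsilon)/b(n,\epsilon)\le C\sqrt d\,b(m,\epsilon)$. By (8) and Proposition 2, the two integrals differ by at most the first term on the right of (3). Passing from $\pi_m$ to an arbitrary algorithm adds at most $\eta$. ∎

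## Appendix B: Proofs of Section 3

We use repeatedly that

$$k\ge\max\{2,d/6\},\qquad d_0\ge d/2,\qquad M\le\sqrt d,\qquad 5(4e\theta)^k\le\eta^4/2. \tag{10}$$

We ignore the null events on which two samples have the same phase, either directly or after the shift in (4).

**Proof of Proposition 3.** Clearly $B\subseteq H_B$. In all four cases, $H_B$ excludes $[0,y]\setminus B$. A compression set of a multisample $S$ must therefore contain the $d_0$ smallest points of $S$, so it has the same $y$ and the same cells as $S$.

If $S$ is not active, its only compression set consists of its $d$ smallest points.

Suppose that $S$ is active and has at least $r$ occupied cells. By Definition 2:

- no cover is consistent with $S$, since a cover meets fewer than $r$ cells;
- the consistent loops correspond to the walks in which $x_1$ is the first phase of a sample in $D_1$ after the point $x_0$ given by (4);
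- the consistent pairs correspond to the first $k$ terms of two walks with different values of $x_k$.

If two walks have different values of $x_k$, there is thus a consistent pair. Otherwise there is none, and all walks have the same $x_r$. In that case (4) determines $x_0$, which determines $x_1$. Exactly one walk starts at this $x_1$, so there is exactly one consistent loop.

Finally, suppose that $S$ is active and has fewer than $r$ occupied cells. Choose $r$ samples above $y$ that meet every occupied cell, and add the $d_0$ smallest samples to form $B$. If $B$ is a cover, or if $B=S$, then $B$ is a compression set. Otherwise $B$ is a pair, and some cell contains a third sample. Exchange this sample for a point of $B$ in another cell, which exists because $k\ge2$. The result is a cover that meets every occupied cell, and hence is a compression set. ∎

**Lemma 2.** *Place finitely many particles on $\mathbb R/\mathbb Z$. At each step $j=2,\ldots,k$, draw $n_j\ge1$ new independent uniform points, and move every particle forward to the first of them. The probability that the particles do not all coincide at the end is at most*

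$$2\exp\Big(-\frac1{320}\sum_{j=2}^kn_j^{-2}\Big).$$

*Proof.* Let $g_i$ be the lengths of the gaps between consecutive distinct positions, so that $\sum_i g_i=1$. Define

$$\Psi=\mathbf 1\{\text{at least two distinct positions}\}+\sum_ig_i(1-g_i).$$

Then $\Psi=0$ once all particles coincide, and $1\le\Psi\le2$ before that.

Consider a step with $n$ new points, starting from at least two positions. Let $\sigma(x)$ be the forward distance from $x$ to the first new point. The gap from $x$ to $x+g$ becomes $g+\xi$, where $\xi=\sigma(x+g)-\sigma(x)$, and the new gaps are the nonzero numbers obtained in this way. By rotation invariance, $\mathbb E\xi=0$. The expectation of $g(1-g)$ therefore decreases by $\mathbb E\xi^2$.

Put $u=\min\{g,1-g,1/(4n)\}$. We claim that $\mathbb E\xi^2\ge u/(40n)$. By exchanging the endpoints, we may assume that $g\le1/2$. The arc $(x+g,x+g+1/(2n))$ contains no new point with probability at least $1/2$. Given this, the disjoint arc $(x,x+u)$ contains a new point with probability at least $1-e^{-nu}\ge7nu/8$. When both events occur, $\xi\ge1/(4n)$. Thus $\mathbb E\xi^2\ge7u/(256n)$, which proves the claim.

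If every gap is at most $1-1/(4n)$, the values of $u$ sum to at least $1/(4n)$. In that case $\Psi$ decreases in expectation by at least $1/(160n^2)$.

Otherwise all particles lie on an arc of length less than $1/(4n)$. With probability at least $3/4$ this arc contains no new point, and all particles merge. The indicator in $\Psi$ then decreases in expectation by at least $3/4$, while the sum does not increase in expectation.

In both cases the expected new value is at most $\Psi\,(1-1/(320n^2))$. Iterating and applying Markov's inequality proves the lemma. ∎

**Proof of Proposition 4.** Represent the ordered samples as $\Gamma_i/\Gamma_{m+1}$, $i=1,\ldots,m$, where $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a Poisson process of rate one. We have

$$\Pr\{\Gamma_j\le x\}\le\frac{x^j}{j!}\le\Big(\frac{ex}j\Big)^j,\qquad\Pr\{\Gamma_j>j/\theta\}\le(2\theta)^j, \tag{11}$$

where the second bound follows from $\mathbb E\Gamma_j^{\,j}\le(2j)^j$. Consider the following conditions.

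(a) $\theta d\le\Gamma_{d_0}\le d/\theta$.

(b) $\Gamma_{d_0+2rM}\le2dM/\theta$.

(c) For $t=k$ and for $t=r$, the $2tM$ arrivals that follow $\Gamma_{d_0}$ cannot be covered by $t$ intervals of length $\theta M$.

By (11), each of the three inequalities in (a) and (b) fails with probability at most $(4e\theta)^k$.

If (c) fails for $t$, then some $2tM-t\ge tM$ of the $2tM-1$ spacings between these arrivals have sum at most $t\theta M$. By (11) and a union bound, this has probability at most $2^{2tM}(e\theta)^{tM}\le(4e\theta)^k$. By (10), conditions (a)–(c) hold together with probability at least $1-\eta^4/2$.

Suppose that they hold and that the multisample is active. From $y=\Gamma_{d_0}/\Gamma_{m+1}$ we obtain

$$\theta^2d/\epsilon\le\Gamma_{m+1}\le d/(\theta^2\epsilon).$$

On the time scale of the process, a cell thus has length at most $\ell\,\Gamma_{m+1}\le\theta M$. Moreover,

$$\Gamma_{d_0+2rM}/\Gamma_{m+1}\le2M\epsilon/\theta^3\le1/2.$$

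The arrivals in (c) therefore correspond to actual samples, and these lie in complete cells. By (c), the first $r$ occupied cells exist and are complete. Also by (c), the numbers $n_j$ of samples in these cells satisfy

$$n_1+\cdots+n_k<2kM. \tag{12}$$

These conclusions depend only on $y$ and on the numbers of samples in the cells. Condition on any values of these quantities for which the conclusions hold. The phases in the first $k$ occupied cells are then independent and uniform.

If $M=1$, then (12) shows that one of these cells contains a single sample, through which all walks pass.

If $M\ge2$, then $M^2\le10^{-6}d/L$, and convexity gives

$$\sum_{j=2}^kn_j^{-2}\ge\frac{(k-1)^3}{(2kM)^2}\ge\frac d{192M^2}\ge320\cdot16L.$$

By Lemma 2, the walks fail to have the same $x_k$ with probability at most $2\eta^{16}\le\eta^4/2$. Adding the two failure probabilities proves the proposition. ∎

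**Proof of Proposition 5.** For a loop with complete cells, the skipped cells contribute a multiple of $\ell$ to the error. Modulo $\ell$, the lengths of the arcs telescope. By (4), the error is congruent to $y+\ell(x_r-x_0)\equiv\epsilon^+$.

Fix $v\in\Lambda\cap[\epsilon,\epsilon/\theta]$ and $y\in[\theta\epsilon,v]$. We compute the Lebesgue measure of the set of tuples $z_1<\cdots<z_r$ above $y$ that form a loop with error $v$. We may treat the cells as complete and continuing indefinitely, since the last cell of such a loop ends no later than $v+r\ell\le1$.

For $j\ge2$, let $a_j$ be the total length of $D_j(x_{j-1},x_j)$ and of the cells strictly between $D_{j-1}$ and $D_j$. Given $z_{j-1}$, the map $z_j\mapsto a_j$ is a measure preserving bijection from the cells to the right of $D_{j-1}$ onto $[0,\infty)$, up to null sets. We can thus use $(z_1,a_2,\ldots,a_r)$ as coordinates.

If $i$ cells precede $D_1$, the error is the $(i+1)$-th point of $\Lambda$ above $y+a_2+\cdots+a_r$. So, when $a_2+\cdots+a_r<v-y$, the error equals $v$ exactly when $z_1$ lies in one particular cell. When this sum exceeds $v-y$, the error is never $v$. The required measure is therefore $\ell\,(v-y)^{r-1}/(r-1)!$.

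It follows that $d$ independent samples form a loop with error $v$ with probability at least

$$d!\int_{\theta\epsilon}^v\frac{y^{d_0-1}}{(d_0-1)!}\,\frac{\ell\,(v-y)^{r-1}}{(r-1)!}\,dy=\ell\,d\,v^{d-1}\Pr\{Y\ge\theta\epsilon/v\},$$

where $Y$ is the $d_0$-th smallest of $d-1$ independent uniform variables. Since $v\ge\epsilon$,

$$\Pr\{Y<\theta\epsilon/v\}\le2^d\theta^{d_0}\le(4\theta)^{d_0}\le\eta^4.$$

There are $\binom md$ subsets of size $d$. A hypothesis with error $v$ is consistent with the other $m-d$ samples with probability $(1-v)^{m-d}$. Multiplying these factors gives the claim. ∎

**Proof of Theorem 2.** For small $c$, the condition on $\epsilon$ implies $\epsilon\le\theta^3/(4M)$. By Propositions 3 and 4, Assumption 1 holds, and $\Pr\{N_m\ge2\}\le\eta^4\le\eta$ for every $m\ge d$.

Let $m\ge d/\epsilon$. Chernoff's inequality gives $q(m,x)\le2^de^{-mx/2}$, and hence

$$q(m,\epsilon/(2\theta))\le2^de^{-d/(4\theta)}\le(8\theta)^d\le\eta^4. \tag{13}$$

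*Step 1: reduction to a Riemann sum.* Extend $f_m$ by zero beyond $1$, and put

$$\Sigma_m(x)=\sum_{j\ge0}\ell f_m(x+j\ell).$$

The density $f_m$ is nonincreasing on $[\epsilon,\infty)$, so $\Sigma_m(\epsilon^+)\le1+\gamma\le d$. By (13), the lattice points above $\epsilon/\theta$ contribute at most $\eta^4$ to this sum.

Let $N^+$ be the number of compression sets that are loops with error greater than $\epsilon$. Proposition 5 gives

$$\mathbb EN^+\ge\Sigma_m(\epsilon^+)-2d\eta^4.$$

A consistent loop is determined by its point in the first occupied cell, so $N^+$ is at most the number of samples in that cell. For an active multisample, $\ell\le\theta\epsilon\le y$. In the Poisson representation, $N^+-1$ is therefore at most the number of arrivals in $(\Gamma_{d_0+1},\Gamma_{d_0+1}+\Gamma_{d_0}]$. Given $\Gamma_{d_0}$, this number is Poisson with mean $\Gamma_{d_0}$. Hence

$$\mathbb E(N^+)^2\le1+3d_0+d_0(d_0+1)\le d^2.$$

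By the Cauchy–Schwarz inequality, $\mathbb E[N^+\mathbf 1\{N_m\ge2\}]\le d\eta^2\le\eta$. When $N_m=1$ and $N^+=1$, every algorithm has $V_m>\epsilon$. Therefore

$$\Pr\{V_m>\epsilon\}\ge\mathbb EN^+-\eta\ge\Sigma_m(\epsilon^+)-3\eta/2.$$

The derivatives $f_m'$ are bounded on $[\epsilon,\infty)$, uniformly in $m\ge d/\epsilon$, since they tend to zero uniformly as $m\to\infty$. We can thus choose $\epsilon^+$, independently of $m$, so that $\Sigma_m(\epsilon^+)\ge\Sigma_m(\epsilon)-\eta/2$. With this choice,

$$\Pr\{V_m>\epsilon\}\ge\Sigma_m(\epsilon)-2\eta. \tag{14}$$

*Step 2: the gain from the Riemann sum.* The error formula for the trapezoidal rule gives

$$\Sigma_m(\epsilon)=q(m,\epsilon)+\frac\ell2f_m(\epsilon)+\int_\epsilon^\infty\kappa(v)f_m''(v)\,dv,\qquad0\le\kappa\le\frac{\ell^2}8.$$

The second derivative $f_m''$ is negative only between the two inflection points

$$\frac1{m-1}\left(d-1\pm\sqrt{\frac{(d-1)(m-d)}{m-2}}\right).$$

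The part of this interval to the right of $\epsilon$ has length at most $2\epsilon/\sqrt d$, and is empty unless $m\le2d/\epsilon$. On this part,

$$-f_m''(v)\le f_m(v)\left[\frac{d-1}{v^2}+\frac{m-d}{(1-v)^2}\right]\le\frac{2d}{\epsilon^2}f_m(\epsilon).$$

Since $\ell f_m(\epsilon)=\gamma\,b(m,\epsilon)$ and $\gamma\le\sqrt d/2$, we obtain

$$\Sigma_m(\epsilon)\ge q(m,\epsilon)+\frac\gamma2\Big(1-\frac\gamma{\sqrt d}\Big)b(m,\epsilon)\ge q(m,\epsilon)+\frac\gamma4\,b(m,\epsilon).$$

Finally, $\gamma=\theta^3M\ge c\,\eta^{72/d}\sqrt{d/L}$. Together with (14), this proves (i).

*Step 3: the lattice.* Let $m=\lceil d/\epsilon\rceil$. Then

$$\Pr\{y<\theta\epsilon\}\le\binom m{d_0}(\theta\epsilon)^{d_0}\le(4e\theta)^{d_0}\le\eta^4,$$

and $\Pr\{y>\epsilon/\theta\}\le\eta^4$ by (13). By Proposition 4, the multisample is regular with probability at least $1-3\eta^4\ge1-\eta$. Propositions 3 and 5 now give (ii). ∎

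**Proof of Corollary 1.** At $m=\lceil d/\epsilon\rceil$ we have $d\ln(m\epsilon/d)\le\epsilon$, so the last term of (3) is at most $6\eta$. The upper bound follows from (2) and Theorem 1.

By (2) and Theorem 2,

$$W(d,\eta)\ge c\,\eta^{72/d}/\sqrt L-2\eta.$$

For $d\ge144$, the ratio of the second term to the first is at most $C\sqrt{\eta L}$. This is below $1/2$ when $\eta\le1/d_*$ and $d_*$ is large enough. ∎
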